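# A SHORT CONVERGENCE PROOF FOR THE REGULARIZED CONTINUOUS CONDITIONAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Jaćimović and Geary on strong convergence of the regularized continuous conditional gradient method to the normal solution. The objective and the penalty are convex and smooth on a closed bounded convex subset of a Hilbert space, the Lagrange function has a saddle point, and the parameters vary slowly and are matched to the errors in the gradients. The proof consists of one linear differential inequality and a weak compactness argument. Several of the original restrictions on the parameters turn out to be unnecessary. Two hypotheses of the original statement have to be corrected, and we show by examples that it is false without either correction. The stopping rule follows directly.

**Keywords:** Conditional gradient, Tikhonov regularization, penalty function, normal solution.

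## 1. INTRODUCTION

Let $U_0$ be a closed bounded convex subset of a real Hilbert space $H$. We consider the problem

$$J(u)\to\inf,\quad u\in U=\{u\in U_0:\ g_i(u)\le 0,\ 1\le i\le m;\ \ g_i(u)=0,\ m<i\le s\},\tag{1.1}$$

with optimal value $J_*$ and solution set $U_*$. For a fixed $p>1$, its penalty function and Tikhonov function are

$$P(u)=\sum_{i=1}^m\max\{g_i(u),0\}^p+\sum_{i=m+1}^s|g_i(u)|^p,\qquad T(u,t)=J(u)+A(t)P(u)+\frac{\alpha(t)}2\|u\|^2 .$$

Given approximations $J'_u(u,t)$, $P'_u(u,t)$ of the gradients $J'(u)$, $P'(u)$, put

$$\tilde T'_u(u,t)=J'_u(u,t)+A(t)P'_u(u,t)+\alpha(t)u .$$

The regularized continuous conditional gradient method starts from a fixed point $u(0)=u_0\in U_0$ and is described by

$$u'(t)=\beta(t)\big(w(t)-u(t)\big),\qquad w(t)\in U_0,\tag{1.2}$$

$$\langle\tilde T'_u(u(t),t),\,w(t)-z\rangle\le\varepsilon(t)\quad\text{for all }z\in U_0 .\tag{1.3}$$

A *trajectory* is a locally absolutely continuous function with values in $U_0$ which satisfies (1.2), (1.3) for almost every $t$. It may be defined on $[0,+\infty)$ or on an initial segment. As in [5], we do not treat the existence of trajectories.

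Jaćimović and Geary introduced this method in [5]. Their main result, Theorem 3.1, asserts that the trajectories converge in norm to the solution of least norm, uniformly in the approximations. Theirs is the only earlier proof known to us. It estimates the function of two times $T(u(t),t)-T(v(\tau),\tau)$, where $v(\tau)$ minimizes $T(\cdot,\tau)$ on $U_0$. This takes a separate lemma on the growth of the parameters, convexity of $\alpha$, concavity of $A$, and three applications of L'Hospital's rule. The convergence of $v(\tau)$ is then quoted from [7].

We estimate $T(u(t),t)-T(z,t)$ instead, with the same time in both terms, and take for $z$ the solution of least norm itself. The second time variable, the growth lemma, the curve $v$ and the quoted theorem about it are then not needed. Neither are the monotonicity and convexity assumptions on $\alpha$ and $A$, nor any assumption on $\beta'$.

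The ingredients have precedents. The integrating factor is the one used in [5]. Giang-Tran, Ho-Nguyen and Lee [3, Lemma 2.1, Corollary 2.2] compare a regularized objective with its value at a fixed solution, for an exact iterative conditional gradient method in $\mathbb R^n$; this is the closest relative of our Lemma 2.1. Cominetti, Peypouquet and Sorin [1] center their analysis of regularized steepest descent at the solution of least norm. Gradient errors are absorbed into the error of the linear subproblem in [2]. The use of a multiplier to bound a penalized objective is standard, and appears for a conditional gradient method in [8]. The concluding compactness argument is the classical one of regularization theory [6], [7]. For regularized iterative versions of the method, see [4].

We correct two hypotheses of [5, Theorem 3.1].

1. In the text available to us, condition (3.17) of [5] requires $\alpha A^{1/(p-1)}\to0$. This is presumably a misprint, and we require the limit to be $+\infty$. We retain the condition $\alpha\to0$, which the printed hypotheses imply.
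2. We assume that $P$ is convex. The proof in [5] uses convexity of $T(\cdot,t)$, but convexity of the $g_i$ does not ensure this when there are equality constraints. It suffices that $g_i$ be convex for $i\le m$ and $|g_i|$ be convex for $i>m$.

Examples 3.1 and 3.2 show that the statement is false if either correction is omitted.

## 2. THE BASIC ESTIMATE AND CONVERGENCE RATE

We will use the following conditions.

a) $U_0$ is closed, bounded and convex. The functions $J,g_1,\dots,g_s$ are continuously Fréchet differentiable on $U_0$, the $g_i$ are bounded on $U_0$, and $J$, $P$ are convex on $U_0$.

b) For all $u\in U_0$ and all $t$ in the domain of the trajectory,

$$\|J'_u(u,t)-J'(u)\|\le\delta(t),\qquad\|P'_u(u,t)-P'(u)\|\le\delta(t).$$

c) The parameters $\alpha,A\in C^1[0,+\infty)$ and $\beta,\varepsilon,\delta\in C[0,+\infty)$ are nonnegative.

By a), the function $P$ is bounded and continuously differentiable. The function $J$ is bounded below on $U_0$, since it lies above its linearization at $u_0$. Let $C$ be a common upper bound for the diameter of $U_0$ and for $P(u)$ and $\frac12\|u\|^2$ on $U_0$. Put

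$$h(t)=\exp\int_0^t\beta(\tau)\,d\tau,\qquad r=\beta\varepsilon+C\big[\beta(1+A)\delta+|A'|+|\alpha'|\big],$$

$$\Delta(t)=\frac1{h(t)}\Big[T(u_0,0)-\inf_{z\in U_0}T(z,0)+\int_0^th(\tau)r(\tau)\,d\tau\Big].\tag{2.1}$$

The function $\Delta$ is finite and depends neither on the trajectory nor on the approximations.

The requirement $u(t)\in U_0$ in the definition of a trajectory is no restriction. Indeed, (1.2) means $(hu)'=h'w$, so $u(t)$ is a weighted mean of $u_0$ and the points $w(\tau)\in U_0$.

**Lemma 2.1.** *Under conditions a)–c), every trajectory satisfies*

$$T(u(t),t)-T(z,t)\le\Delta(t)\quad\text{for all }z\in U_0.\tag{2.2}$$

**Proof:** Fix $z$ and let $a(t)=T(u(t),t)-T(z,t)$. The gradients $J'$, $P'$ are bounded on each compact arc $u([0,t])$, so the convex functions $J$, $P$ are Lipschitz on it. Hence $a$ is locally absolutely continuous.

Write $G=J'(u)+AP'(u)+\alpha u$ for the exact gradient of $T(\cdot,t)$ at $u=u(t)$. By (1.3) and b), and by convexity of $T(\cdot,t)$, we have respectively

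$$\langle G,w-z\rangle\le\varepsilon+C(1+A)\delta,\qquad\langle G,z-u\rangle\le-a .$$

Therefore, almost everywhere,

$$a'=\beta\langle G,w-u\rangle+A'\big(P(u)-P(z)\big)+\frac{\alpha'}2\big(\|u\|^2-\|z\|^2\big)\le-\beta a+r .$$

Thus $(ha)'\le hr$, and integration over $[0,t]$ gives (2.2). ∎

**Remark 2.1.** For the method without regularization ($s=0$, $\alpha=A=\delta=0$), the lemma gives the rate $J(u(t))-J_*\le\Delta(t)$ of [5, Section 2]. If $\beta>0$, $\int_0^\infty\beta=+\infty$ and $\varepsilon\to0$, then $\Delta\to0$ by L'Hospital's rule. It follows that the distance from $u(t)$ to $U_*$ tends to zero if $U_0$ is compact or $J$ is strongly convex.

The last conclusion is stated in [5, Theorem 2.1] without such a proviso, but it can then fail. On the unit ball of $L^2(0,1)$ take $J(u)=\frac12\|Vu\|^2$, with $V$ a compact injective linear operator. The function $u(t)(x)=\frac12\cos tx$ is a trajectory for $\beta=1$ and $\varepsilon(t)=2\|J'(u(t))\|$. It tends weakly to zero, so $\varepsilon\to0$. However, $U_*=\{0\}$ and $\|u(t)\|^2\to1/8$.

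## 3. REGULARIZATION

**Definition 3.1.** A *normal solution* of (1.1) is a point of least norm in $U_*$.

**Theorem 3.1.** *Let conditions a)–c) hold, together with the following:*

*d) the Lagrange function $L(u,\lambda)=J(u)+\sum_{i=1}^s\lambda_ig_i(u)$ has a saddle point $(z_*,\lambda^*)\in U_0\times\Lambda_0$, where $\Lambda_0=\{\lambda\in\mathbb R^s:\lambda_1,\dots,\lambda_m\ge0\}$:*

$$L(z_*,\lambda)\le L(z_*,\lambda^*)\le L(u,\lambda^*),\qquad u\in U_0,\ \lambda\in\Lambda_0;$$

*e) $\alpha$ and $\beta$ are positive and, as $t\to\infty$,*

$$\alpha\to0,\qquad A\to+\infty,\qquad\frac{\varepsilon+A\delta}{\alpha}\to0,\qquad\frac{|\alpha'|+|A'|}{\alpha\beta}\to0,\tag{3.1}$$

$$\alpha A^{1/(p-1)}\to+\infty.\tag{3.2}$$

*Then (1.1) has a unique normal solution $u_*$, and*

$$\lim_{t\to\infty}\ \sup\|u(t)-u_*\|=0,\tag{3.3}$$

*where the supremum is taken over all approximations satisfying b) and all corresponding trajectories on $[0,t]$ starting from $u_0$.*

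**Proof:** *Step 1: $\Delta=o(\alpha)$.* By (3.1), we have $r=o(\alpha\beta)$ and $(\alpha h)'=\alpha\beta h\,(1+o(1))$. Since $h\ge1$, for large $t$ we get $(\alpha h)'\ge\frac12\alpha\beta\ge A'$, and so $\alpha h\to+\infty$. We apply to (2.1) L'Hospital's rule, in the form which requires only the denominator to tend to infinity:

$$\lim_{t\to\infty}\frac{\Delta}{\alpha}=\lim_{t\to\infty}\frac{hr}{(\alpha h)'}=0 .$$

*Step 2: a lower bound for $J+AP$.* By the left inequality in d), the linear form $\sum\lambda_ig_i(z_*)$ is bounded above on $\Lambda_0$, so $z_*\in U$. Put $\ell=\sum|\lambda_i^*|$. Since $\lambda_i^*g_i\le|\lambda_i^*|P^{1/p}$ for each $i$, condition d) with $\lambda=0$ gives

$$J(z_*)\le J(u)+\ell P(u)^{1/p},\qquad u\in U_0 .\tag{3.4}$$

In particular $J(z_*)=J_*$. Hence $U_*=\{u\in U_0:P(u)\le0,\ J(u)\le J_*\}$ is nonempty, closed and convex, and it has exactly one point $u_*$ of least norm.

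For $x\ge0$ and $A>0$ we have $\ell x\le Ax^p+\ell(\ell/A)^{1/(p-1)}$: the first term suffices if $x\ge(\ell/A)^{1/(p-1)}$, and the second otherwise. Taking $x=P(u)^{1/p}$ and using (3.4) and (3.2), we obtain for large $t$

$$J_*-J(u)-AP(u)\le\ell(\ell/A)^{1/(p-1)}=o(\alpha),\qquad u\in U_0.\tag{3.5}$$

*Step 3: passage to the limit.* Let $t_n\to\infty$, and let $x_n$ be the value of a trajectory at time $t_n$. The trajectory and the approximations may change with $n$, so (3.3) will follow once we show that $x_n\to u_*$. Lemma 2.1 with $z=u_*$ and Step 1 give

$$\big[J(x_n)+A(t_n)P(x_n)-J_*\big]+\frac{\alpha(t_n)}2\big[\|x_n\|^2-\|u_*\|^2\big]\le o(\alpha(t_n)).\tag{3.6}$$

The second term tends to zero, $P\ge0$, $J$ is bounded below, and $A\to+\infty$. Therefore

$$\limsup J(x_n)\le J_*,\qquad P(x_n)\to0 .$$

Estimating the first bracket of (3.6) by (3.5) and dividing by $\alpha(t_n)$, we also find

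$$\limsup\|x_n\|\le\|u_*\| .$$

The set $U_0$ is weakly closed, and the continuous convex functions $J$, $P$, $\|\cdot\|$ are weakly lower semicontinuous on it. So every weak subsequential limit of $(x_n)$ lies in $U_*$ and has norm at most $\|u_*\|$, and hence equals $u_*$. Being bounded, $(x_n)$ converges weakly to $u_*$. Consequently

$$\limsup\|x_n-u_*\|^2=\limsup\|x_n\|^2-\|u_*\|^2\le0 .\qquad∎$$

Conditions c) and e) are satisfied, for instance, by

$$\beta=1,\qquad\alpha=(1+t)^{-1/(2p)},\qquad A=(1+t)^{1/2},\qquad\varepsilon=\delta=(1+t)^{-1}.\tag{3.7}$$

The rest of this section concerns the statement printed in [5] and is not needed for the proof.

**Remark 3.1.** Step 1 uses neither d) nor (3.2). If $v(t)$ minimizes $T(\cdot,t)$ on $U_0$, strong convexity and Lemma 2.1 with $z=v(t)$ give

$$\|u(t)-v(t)\|^2\le2\Delta(t)/\alpha(t)\to0 .$$

This holds in particular under the printed hypotheses of [5], provided that $P$ is convex. Under those hypotheses, then, a trajectory converges to $u_*$ exactly when $v(t)\to u_*$, which is the relation that [5] quotes from [7]. Thus the first correction loses nothing that the argument of [5] establishes.

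**Example 3.1** (the condition $\alpha A^{1/(p-1)}\to0$ cannot replace (3.2)). Let $U_0=[0,1]^2$, $m=s=1$, $p=2$, and

$$J(x,y)=-y+\frac{y^2}{1+x},\qquad g_1(x,y)=y .$$

The functions $J$ and $P=y^2$ are convex, $U_*=[0,1]\times\{0\}$, $u_*=(0,0)$, and $(u_*,1)$ is a saddle point. With $\eta(t)=\frac14(1+t)^{-1/4}$, take

$$\beta=1,\qquad\varepsilon=\delta=0,\qquad\alpha=\frac{\eta^2}4,\qquad A=\frac12\Big(\frac1\eta-1-\alpha\Big).$$

Then $\alpha$ is positive, decreasing and convex, while $A$ is positive, concave and increases to $+\infty$. Both $(|\alpha'|+A')/\alpha$ and $\alpha A$ are $O(t^{-1/4})$. So all the printed hypotheses of [5, Theorem 3.1] hold.

At the point $u(t)=(1,\eta(t))$ the gradient of $T(\cdot,t)$ is

$$\big(\alpha-\eta^2/4,\ \ (1+2A+\alpha)\eta-1\big)=(0,0),$$

and $w=u+u'$ lies in $U_0$. Hence $u$ is a trajectory. Its limit is $(1,0)\ne u_*$.

**Example 3.2** (convexity of the $g_i$ cannot replace convexity of $P$). Let $U_0=[-\frac12,1]$, $J=0$, $m=0$, $s=1$, $g_1(u)=u^2-1$ and $p=2$. Then $U_*=\{1\}$, and $(1,0)$ is a saddle point. Use exact gradients and the parameters (3.7). The derivative of $T(\cdot,t)$ at the left endpoint $-\frac12$ equals $(3A-\alpha)/2>0$. So $u(t)\equiv-\frac12$ is a trajectory, and it does not approach $U$.

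## 4. STOPPING RULE

Suppose now that the error has a fixed level $\sigma>0$, so that we are given $J'_\sigma$, $P'_\sigma$ with

$$\|J'_\sigma(u)-J'(u)\|\le\sigma,\qquad\|P'_\sigma(u)-P'(u)\|\le\sigma,\qquad u\in U_0.\tag{4.1}$$

Following [5], we regard $\delta(t)$ as one more parameter. For $\sigma<\delta(0)$ we run (1.2), (1.3) with these approximations until the time

$$t_\sigma=\sup\{t\ge0:\ \delta(\tau)\ge\sigma\text{ for all }\tau\in[0,t]\}.$$

This time is finite, because (3.1) implies $\delta(t)\to0$.

**Theorem 4.1.** *Let conditions a), c), d), e) and (4.1) hold, and let $\delta(t)>0$ for all $t\ge0$. For each $\sigma\in(0,\delta(0))$, let $u_\sigma$ be any trajectory on $[0,t_\sigma]$ which starts from $u_0$ and corresponds to $J'_\sigma$, $P'_\sigma$. Then*

$$\lim_{\sigma\to0}\|u_\sigma(t_\sigma)-u_*\|=0 .$$

**Proof:** We have $t_\sigma\ge t$ as soon as $\sigma\le\min_{[0,t]}\delta$, so $t_\sigma\to\infty$ as $\sigma\to0$. On $[0,t_\sigma]$, condition b) follows from (4.1). The assertion is therefore a special case of (3.3). ∎

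In other words, the map $(J'_\sigma,P'_\sigma,\sigma)\mapsto u_\sigma(t_\sigma)$ is a regularizing operator for problem (1.1).

## REFERENCES

[1] Cominetti, R., Peypouquet, J., and Sorin, S., "Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization", *Journal of Differential Equations*, 245 (2008) 3753-3763.

[2] Freund, R. M., and Grigas, P., "New analysis and results for the Frank-Wolfe method", arXiv:1307.0873.

[3] Giang-Tran, K.-H., Ho-Nguyen, N., and Lee, D., "A projection-free method for solving convex bilevel optimization problems", arXiv:2311.09738.

[4] Jaćimović, M., "Regularizations of some variants of the conditional gradient method", *Vestnik MGU, Ser. Vichisl. mat. and cybern.*, 3 (1994) 5-11. (in Russian)

[5] Jaćimović, M., and Geary, A., "A continuous conditional gradient method", *Yugoslav Journal of Operations Research*, 9 (1999) 169-182.

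[6] Tikhonov, A. N., and Arsenin, V. Ya., *Solutions of Ill-Posed Problems*, Nauka, Moscow, 1979. (in Russian)

[7] Vasiliev, F. P., *Solution of Extremal Problems*, Nauka, Moscow, 1981. (in Russian)

[8] Yurtsever, A., Fercoq, O., Locatello, F., and Cevher, V., "A conditional gradient framework for composite convex minimization with applications to semidefinite programming", in: *Proceedings of the 35th International Conference on Machine Learning*, PMLR 80, 2018; arXiv:1804.08544.
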